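# Tensor Sensing via Low-Rank Approximation Pursuit: The Price of Small Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the accuracy of the tensor returned by the low-rank approximation pursuit. The method selects $s$ rank-one tensors per iteration and stops after $K=r/s$ iterations, where $r$ is the tubal rank of the target. For the standard and the economic version we prove two sharp laws in terms of the tensor restricted isometry constant $\delta$. On targets of bounded condition number, the worst relative error is $(\pi^{-1}\ln K+O(1))\delta$ when $K$ is fixed and $\delta\to0$. When $s$ is fixed and the rank is arbitrary, it has exact order $\sqrt\delta$. A single iteration with $s=r$ has error $O(\delta)$, so in the worst case small batches lose accuracy as well as speed. For arbitrary targets we obtain the bounds $O(\sqrt{\delta\ln(1/\delta)})$ for the standard version and $O(\delta^{1/3})$ for the economic version. No gaps between singular values are assumed, and the results include orthogonal rank-one matrix pursuit.

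## I. Introduction

Tensor sensing asks for a tensor $\mathcal Y$ of low tubal rank [2], [3] from linear measurements $\Phi\mathcal Y$. Xu [1] proposed two greedy methods for it, LRAP4TS and its economic version ELRAP4TS, which extend the matrix pursuits of [4], [5]. An iteration takes the $s$ leading terms of the tensor singular value decomposition (t-SVD) of the residual as new atoms, and then fits scalar weights. The run ends once $r$ atoms have been selected.

The experiments in [1] compare $s=1$ with $s=3$. The larger batch is faster, and on four of the five tabulated images it is also slightly more accurate. One would expect the opposite, since a small batch refreshes the residual more often. This suggests our question. *How accurate is the pursuit when it stops, and how does the answer depend on the batch size?*

The available guarantees do not answer this question. Under the tensor restricted isometry property (TRIP) [6], the error bound of [1] is a multiple of $(1-1/\min(n_1,n_2))^{K/2}$, as in [5] for matrices. This factor is close to one for low-rank targets.

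Dimension-free bounds are known for greedy matrix methods that refit a whole core matrix [7]–[9]. With exactly $r$ atoms, the bound of Khanna et al. [8] allows a fraction $1/e$ of the squared residual to remain, even as $\delta\to0$. Axiotis and Sviridenko [9] reach accuracy $\epsilon$ with $O(r\ln(1/\epsilon))$ atoms. Bounds for the propagation of errors in deflation, such as [10], depend on the gaps between singular values. Methods that revise their atoms recover the target exactly [11], [12], but the pursuit never revises an atom.

The vector case is not a guide either. Orthogonal matching pursuit recovers an $r$-sparse vector exactly in $r$ steps if $\delta_{r+1}<1/\sqrt{r+1}$ [13]. Rank-one atoms form a continuum, so each selected atom can be slightly tilted, and the tilts depend on all earlier iterations.

We obtain the following results.

- With exactly $r$ atoms, the relative error tends to zero with $\delta$, uniformly in the rank, the batch size, the dimensions and the spectrum.
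- For bounded condition number and any fixed $s$, the worst error over all ranks has exact order $\sqrt\delta$.
- For bounded condition number and fixed $K$, the worst error is $(\pi^{-1}\ln K+O(1))\delta$ as $\delta\to0$.
- A bound $O(\delta)$ holds uniformly over a set of iteration counts $K$ if and only if that set is bounded.

Section II collects notation and tools, and Section III states the algorithm and the main theorem. Sections IV and V prove the upper bounds. Section VI constructs the matching examples.

## II. Notations and Preliminaries

### A. Notations

Script letters such as $\mathcal X$ denote real tensors of size $n_1\times n_2\times n_3$. The symbol $\|\cdot\|$ is the Frobenius norm of a tensor or the Euclidean norm of a vector, and $\|\cdot\|_{\rm op}$ is the operator norm. The letter $C$ denotes absolute constants.

The *Fourier slices* of $\mathcal X$ are the frontal slices $\hat X^{(i)}$ of its DFT along the third dimension. They come in complex conjugate pairs, and
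$$\langle\mathcal X,\mathcal Z\rangle=\frac1{n_3}\sum_i\langle\hat X^{(i)},\hat Z^{(i)}\rangle .$$
We always make conjugate choices in conjugate slices and real choices in self-conjugate slices, so that the resulting tensors are real.

### B. T-SVD and TRIP

The t-SVD consists of an SVD of each Fourier slice, and the tubal rank ${\rm rank}_t$ is the largest rank of a Fourier slice [2], [3]. The $j$-th *term* of the t-SVD keeps the $j$-th singular triple of each slice. We write $[\mathcal X]_s$ for the sum of the first $s$ terms. For an integer $p\ge1$, von Neumann's trace inequality gives
$$\langle\mathcal X,\mathcal B\rangle\le\|[\mathcal X]_{ps}\|\,\|\mathcal B\|\le\sqrt p\,\|[\mathcal X]_s\|\,\|\mathcal B\|\qquad\text{if }{\rm rank}_t(\mathcal B)\le ps. \tag{1}$$

**Definition 1** ([6], [1]). The TRIP constant $\delta_r$ of a linear map $\Phi$ is the least $\delta$ such that $\big|\|\Phi\mathcal X\|^2-\|\mathcal X\|^2\big|\le\delta\|\mathcal X\|^2$ whenever ${\rm rank}_t(\mathcal X)\le r$.

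The *condition number* of a tensor $\mathcal Y$ of tubal rank $r$ is
$$\kappa(\mathcal Y)=\max_i\sigma_1(\hat Y^{(i)})\big/\min_i\sigma_r(\hat Y^{(i)}).$$

### C. Triangular Truncation

The next lemma is known. The logarithmic growth is due to Kwapień and Pełczyński [14] and the constant $1/\pi$ to Angelos, Cowen and Narayan [15]. The proof is the circulant argument of Mathias [16].

**Lemma 1.** The lower triangular part of a $J\times J$ matrix $G$, diagonal included, has operator norm at most $\lambda_J\|G\|_{\rm op}$, where $\lambda_J\le\pi^{-1}\ln J+C$.

*Proof.* For $0\le p<J$ let $\zeta_p=e^{\pi\sqrt{-1}(2p+1)/J}$ and $c_p=J^{-1}\sum_{l=0}^{J-1}\zeta_p^{-l}$. Then $\sum_pc_p\zeta_p^{\,l}$ equals $1$ for $0\le l<J$ and $-1$ for $-J<l<0$. The triangular part therefore has entries $\frac12G_{ij}+\frac12\sum_pc_p\zeta_p^{\,i}G_{ij}\zeta_p^{-j}$. Each matrix $(\zeta_p^{\,i}G_{ij}\zeta_p^{-j})$ has the same norm as $G$, so we may take
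$$\lambda_J=\frac12+\frac12\sum_p|c_p|=\frac12+\sum_{p}\frac1{2J\sin(\pi(2p+1)/2J)}=\frac{\ln J}{\pi}+O(1).\qquad\Box$$

## III. The Pursuit and Its Worst-Case Error

The iteration in [1] is written with $\Phi^{-1}\Phi$ for a right inverse $\Phi^{-1}$. We take the Moore–Penrose inverse, so that $\Phi^{-1}\Phi$ is an orthogonal projector, as in the convergence proof of [1]. The algorithm then depends only on the row space of $\Phi$.

We therefore normalize $\Phi$ so that $\Phi\Phi^*$ is a multiple of the identity, and TRIP constants refer to the normalized map. Now $\Phi^{-1}\Phi$ is a multiple of $\Phi^*\Phi$, and the method takes the following form, in which $\mathcal X_k$ is the estimate of $\mathcal Y$.

**Algorithm 1** ([1]). Let $r=sK$, $\mathcal X_0=0$ and $\mathbb L_0=\{0\}$. For $k=1,\dots,K$:

1. Form $\mathcal R_k=\Phi^*\Phi(\mathcal Y-\mathcal X_{k-1})$ and $\mathcal D_k=[\mathcal R_k]_s$. The nonzero terms of $\mathcal D_k$, scaled to unit norm, are the new atoms $\mathcal M_{k,j}$.
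2. Set $\mathbb L_k=\mathbb L_{k-1}+{\rm span}_j\{\mathcal M_{k,j}\}$ in the standard version, or $\mathbb L_k=\mathbb R\mathcal X_{k-1}+{\rm span}_j\{\mathcal M_{k,j}\}$ in the economic version.
3. Let $\mathcal X_k$ minimize $\|\Phi(\mathcal Y-\mathcal X)\|$ over $\mathcal X\in\mathbb L_k$.

The output is $\mathcal X_K$.

For $s=n_3=1$ these are the two matrix pursuits of [5]. Our upper bounds hold for Algorithm 1 with any linear $\Phi$, normalized or not, and with any rule for breaking ties. Our examples are normalized and involve no ties.

**Definition 2.** Fix $s$, $n_3$ and a version of Algorithm 1. Let ${\rm err}_\kappa(\delta,K)$ be the supremum of $\|\mathcal X_K-\mathcal Y\|/\|\mathcal Y\|$ over all $n_1,n_2$, all normalized $\Phi$ with $\delta_{2r}\le\delta$, and all $\mathcal Y$ of tubal rank $r=sK$ with $\kappa(\mathcal Y)\le\kappa$.

**Theorem 1.** Let $s,n_3\ge1$ and $2\le\kappa<\infty$. Both versions of Algorithm 1 satisfy the following.

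(a) For $0<\delta\le1/2$,
$$10^{-3}\sqrt\delta\ \le\ \sup_K\,{\rm err}_\kappa(\delta,K)\ \le\ C(\ln\kappa)^{1/4}\sqrt\delta .$$

(b) For every $K\ge1$,
$$\frac{\ln K-1/2}{\pi}\le\liminf_{\delta\to0}\frac{{\rm err}_\kappa(\delta,K)}{\delta}\le\limsup_{\delta\to0}\frac{{\rm err}_\kappa(\delta,K)}{\delta}\le\frac{\ln K}{\pi}+C .$$

The proof is completed at the end of Section VI.

## IV. Error Analysis under the TRIP

**Theorem 2.** Let $\mathcal Y\ne0$ have tubal rank at most $r=sK$, and let $\delta_{2r}\le\delta\le1/2$. Put $\chi=K\|[\mathcal Y]_s\|^2/\|\mathcal Y\|^2$. The relative error $\|\mathcal X_K-\mathcal Y\|/\|\mathcal Y\|$ is at most

1. $26\,\delta\sqrt K$ for both versions,
2. $C(\ln(e\chi))^{1/4}\sqrt\delta$ for both versions,
3. $C\delta^{1/3}$ for both versions,
4. $C\sqrt{\delta\ln(1/\delta)}$ for the standard version.

We have $1\le\chi\le K$ by (1), and $\chi\le\kappa(\mathcal Y)^2$ if the tubal rank equals $r$. If $s$ does not divide the tubal rank, the theorem applies with $r$ rounded up to a multiple of $s$. For $K=1$, part 1 is the familiar estimate for one step of hard thresholding.

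Throughout Sections IV and V we assume $\|\mathcal Y\|=1$ and write
$$\mathcal E_k=\mathcal Y-\mathcal X_k,\qquad\mathcal C_k=\mathcal X_k-\mathcal X_{k-1}-\mathcal D_k,\qquad d_k=\|\mathcal D_k\| .$$

In each Fourier slice, the columns of $\mathcal Y$ and of all atoms span a space of dimension at most $2r$. Let $\mathbb W$ be the linear space of tensors whose Fourier slices have their columns in these spaces. Its elements have tubal rank at most $2r$. Hence there is a self-adjoint operator $H$ on $\mathbb W$ with $\|H\|_{\rm op}\le\delta$ and
$$h(\mathcal X,\mathcal Z):=\langle\Phi\mathcal X,\Phi\mathcal Z\rangle-\langle\mathcal X,\mathcal Z\rangle=\langle H\mathcal X,\mathcal Z\rangle\qquad(\mathcal X,\mathcal Z\in\mathbb W).$$

Since $\mathcal C_k\in\mathbb L_k$, the vectors $\Phi\mathcal C_k$ and $\Phi\mathcal E_k$ are orthogonal. Also $\mathcal E_k+\mathcal C_k=\mathcal E_{k-1}-\mathcal D_k$ and $\langle\mathcal R_k,\mathcal D_k\rangle=d_k^2$. It follows that
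$$\|\Phi\mathcal E_{k-1}\|^2-\|\Phi\mathcal E_k\|^2=d_k^2-h(\mathcal D_k,\mathcal D_k)+\|\Phi\mathcal C_k\|^2\ge(1-\delta)d_k^2. \tag{2}$$
In particular,
$$\|\mathcal E_k\|^2\le3,\qquad\sum_kd_k^2\le3. \tag{3}$$

The proof of Theorem 2 uses three lemmas. The first divides $\mathcal Y$, after the run is over, into one piece per iteration. It is a subspace form of the exchange argument for greedy algorithms on matroids [17]. Bases adapted to a flag are used similarly in Wielandt's minimax principle [18], and a related splitting of the optimum at a single iteration appears in [9].

**Lemma 2.** There are pairwise orthogonal tensors $\mathcal B_1,\dots,\mathcal B_K\in\mathbb W$ of tubal rank at most $s$ with $\mathcal Y=\sum_k\mathcal B_k$, such that $\mathcal B_k$ is orthogonal to every atom selected before iteration $k$. In each Fourier slice they are obtained by projecting the columns of $\mathcal Y$ onto pairwise orthogonal subspaces of its column space.

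*Proof.* Work in one Fourier slice. Let $F_0$ be the column space of $\hat Y$, of dimension $r'\le sK$. Let $F_k$ consist of the vectors in $F_0$ that are orthogonal to the columns of all atoms of iterations $1,\dots,k$. These spaces decrease, and $\dim F_k\ge r'-ks$.

Start with $V_K=\{0\}$. Going down from $k=K$, we can enlarge $V_k$ to a subspace $V_{k-1}\subset F_{k-1}$ of dimension $\max(r'-(k-1)s,0)$. Then $V_0=F_0$. Let $\hat B_k$ be the projection of $\hat Y$ onto $V_{k-1}\cap V_k^\perp$, a subspace of $F_{k-1}$ of dimension at most $s$. $\Box$

Define
$$b_k=\|\mathcal B_k\|,\qquad\mathcal T_k=\sum_{j>k}\mathcal B_j,\qquad\mathcal N_k=\mathcal E_k-\mathcal T_k=\sum_{j\le k}\mathcal B_j-\mathcal X_k .$$
Then $\sum_k b_k^2=1$, $\mathcal N_0=0$ and $\mathcal N_K=\mathcal E_K$. The tensor $\mathcal N_k$ is orthogonal to $\mathcal B_j$ for $j>k$, so
$$\|\mathcal E_k\|^2=\|\mathcal N_k\|^2+\sum_{j>k}b_j^2. \tag{4}$$
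For $j\ge k$ we have $\langle\mathcal R_k,\mathcal B_j\rangle=b_j^2+h(\mathcal E_{k-1},\mathcal B_j)$. By (1) this is at most $d_kb_j\le(d_k^2+b_j^2)/2$. Therefore
$$d_k^2\ge b_j^2+2h(\mathcal E_{k-1},\mathcal B_j)\qquad(j\ge k). \tag{5}$$

**Lemma 3.** Let $\mu^2=\max_l\big(\|\mathcal N_l\|^2+\sum_{k\le l}\|\mathcal C_k\|^2\big)$. Then $\mu\le26\,\delta\sqrt K$.

*Proof.* Insert (5) with $j=k$ into (2), and subtract the identity
$$\|\Phi\mathcal T_{k-1}\|^2-\|\Phi\mathcal T_k\|^2=b_k^2+2h(\mathcal T_{k-1},\mathcal B_k)-h(\mathcal B_k,\mathcal B_k).$$
Sum over $k\le l$, and use $\|\Phi\mathcal E_l\|^2-\|\Phi\mathcal T_l\|^2=\|\Phi\mathcal N_l\|^2+2h(\mathcal N_l,\mathcal T_l)$. This gives
$$\|\Phi\mathcal N_l\|^2+\sum_{k\le l}\|\Phi\mathcal C_k\|^2\le-2h(\mathcal N_l,\mathcal T_l)-2\sum_{k\le l}h(\mathcal N_{k-1},\mathcal B_k)+\sum_{k\le l}h(\mathcal D_k-\mathcal B_k,\mathcal D_k+\mathcal B_k).$$
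From
$$\mathcal D_k-\mathcal B_k=\mathcal N_{k-1}-\mathcal N_k-\mathcal C_k \tag{6}$$
we get $\sum_k\|\mathcal D_k-\mathcal B_k\|^2\le9K\mu^2$, and (3) gives $\sum_k\|\mathcal D_k+\mathcal B_k\|^2\le9$. By Cauchy–Schwarz the right side above is at most $(2+2+9)\delta\sqrt K\mu$. For the maximizing $l$, the left side is at least $\mu^2/2$. $\Box$

To remove the dependence on $K$, we group the iterations into slowly growing blocks. We then compare the progress made in each block with the pieces $\mathcal B_j$ of the *next* block.

The blocks need not have integer endpoints. For real $0<t\le K$ write $\mathcal B(t)=\mathcal B_{\lceil t\rceil}$, $b(t)=b_{\lceil t\rceil}$ and $d(t)=d_{\lceil t\rceil}$. Set $b(t)=0$ for $t>K$.

**Lemma 4.** Let $0\le a<K$ be an integer, let $u>0$ and $\delta\le\epsilon\le1$, and put
$$\omega=\|\mathcal N_a\|^2+\int_a^{a+\epsilon u}b(t)^2dt,\qquad J=1+\frac2\epsilon\ln\Big(1+\frac Ku\Big).$$
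Then $\|\mathcal E_K\|^2\le C(\omega+\epsilon+\delta^2J)$. The standard version also satisfies $\|\mathcal E_K\|^2\le C(\omega+\epsilon+\delta\ln J)$.

*Proof.* Fix an integer $l$ with $a<l\le K$. Let $t_i=a+u((1+\epsilon)^i-1)$, and let $p$ be the largest index with $t_p<l$. Then $p\le J$. For $0\le i\le p$ put
$$I_i=(t_i,\min(t_{i+1},l)],\qquad\mathcal B^{[i]}=\int_{I_i}\mathcal B(t)\,dt,\qquad\beta_i^2=\int_{I_i}b(t)^2dt .$$
We have $|I_i|\le(1+\epsilon)|I_{i-1}|$ and $\sum_i\beta_i^2\le1$. Orthogonality of the $\mathcal B_k$ and Jensen's inequality give
$$\Big\|\int x(t)\mathcal B(t)\,dt\Big\|^2\le\int x(t)^2b(t)^2dt \tag{7}$$
for every real step function $x$. In particular $\|\mathcal B^{[i]}\|\le\beta_i$.

For $1\le i\le p$ choose a point $t_i'\in I_{i-1}$ at which $d(t)$ is smallest, and let $k_i=\lceil t_i'\rceil$. Integrating (5) over $I_i$ yields
$$\beta_i^2\le(1+\epsilon)\int_{I_{i-1}}d(t)^2dt-2h(\mathcal E_{k_i-1},\mathcal B^{[i]}).$$
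By (2)–(4),
$$\|\mathcal N_l\|^2\le\|\mathcal N_a\|^2+\sum_{a<k\le l}(b_k^2-d_k^2)+9\delta .$$
Combining these two estimates with (3), we obtain
$$\|\mathcal N_l\|^2\le\omega+12\epsilon+2|\Sigma|,\qquad\Sigma=\sum_{i=1}^ph(\mathcal E_{k_i-1},\mathcal B^{[i]}). \tag{8}$$

Let $\tau=\max_{a\le k\le K}\|\mathcal N_k\|$ and $\mathcal T(t)=\int_t^K\mathcal B$. We split
$$\mathcal E_{k_i-1}=\mathcal N_{k_i-1}+\mathcal T(t_i)+\int_{t_i'}^{t_i}\mathcal B+(t_i'-k_i+1)\mathcal B_{k_i}$$
and bound the four contributions to $|\Sigma|$.

- The first is at most $\delta\tau\sum_{i=1}^p\beta_i\le\delta\tau\sqrt J$.
- For the second, write $h[\mathcal X]=h(\mathcal X,\mathcal X)$. By symmetry of $h$,
$$2h(\mathcal T(t_i),\mathcal B^{[i]})=h[\mathcal T(t_i)]-h[\mathcal T(\min(t_{i+1},l))]+h[\mathcal B^{[i]}].$$
The first two terms telescope, so the contribution is at most $3\delta/2$.
- The third is at most $\delta\sum_i\beta_{i-1}\beta_i\le\delta$, by (7).
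- For the fourth, we also have $\|\mathcal B^{[i]}\|\le|I_i|^{1/2}\beta_i$. The contribution is thus at most $\delta\big(\sum_ib_{k_i}^2\min(1,2|I_{i-1}|)\big)^{1/2}$. The intervals $I_{i-1}$ with $k_i=k$ meet $(k-1,k]$, and all but at most two lie inside it. So $b_k^2$ has total weight at most $4$, and the contribution is at most $2\delta$.

Maximizing (8) over $l$ gives $\tau^2\le\omega+21\epsilon+2\delta\tau\sqrt J$. Hence $\tau^2\le2\omega+42\epsilon+4\delta^2J$, which proves the first claim.

For the standard version take $l=K$. We may assume $p\ge1$, since otherwise $\Sigma=0$. Put $\mathcal F_j=\mathcal E_{k_j-1}-\mathcal E_{k_{j+1}-1}$ for $j<p$, and $\mathcal F_p=\mathcal E_{k_p-1}$. The spaces $\mathbb L_k$ are nested, so the vectors $\Phi\mathcal F_j$ are pairwise orthogonal. Their norms $\alpha_j$ satisfy
$$\sum_j\alpha_j^2\le\frac32,\qquad\Big\|\sum_j y_j\mathcal F_j\Big\|^2\le2\sum_j y_j^2\alpha_j^2 .$$
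Together with (7), this shows that the matrix $G_{ji}=h(\mathcal F_j,\mathcal B^{[i]})/(\alpha_j\beta_i)$, with $0/0=0$, has operator norm at most $\sqrt2\,\delta$. Since $\Sigma=\sum_{j\ge i}\alpha_jG_{ji}\beta_i$, Lemma 1 gives $|\Sigma|\le\sqrt3\,\lambda_p\delta$. The second claim follows from (8). $\Box$

*Proof of Theorem 2.* Part 1 follows from Lemma 3.

For part 2, (1) gives $b_k^2=\langle\mathcal Y,\mathcal B_k\rangle\le\|[\mathcal Y]_s\|\,b_k$, so $b_k^2\le\chi/K$. Apply Lemma 4 with $a=0$ and $u=K/\chi$. Then $\omega\le\epsilon$, and
$$\|\mathcal E_K\|^2\le C\big(\epsilon+\delta^2\epsilon^{-1}\ln(e\chi)\big).$$
Choose $\epsilon=\delta\sqrt{\ln(e\chi)}$. If this number exceeds one, the claim already follows from (3).

For parts 3 and 4, we show that for each $\epsilon\in[\delta,1]$ there are $a$ and $u$ with
$$\omega\le C\epsilon,\qquad K/u\le e^{1+1/\epsilon}. \tag{9}$$
If $K\le e^{1+1/\epsilon}$, the choice made in part 2 works.

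Otherwise let $a_0=\lceil Ke^{-1-1/\epsilon}\rceil$. Then $\sum_{a_0\le a<K}1/a\ge\ln(K/a_0)\ge1/\epsilon$. By (3), some $a$ in this range satisfies $a\,d_{a+1}^2\le3\epsilon$. Take this $a$, and $u=a$. The tensor $\mathcal N_a$ has tubal rank at most $2as$, so (1) gives
$$\|\mathcal N_a\|^2=\langle\mathcal R_{a+1},\mathcal N_a\rangle-h(\mathcal E_a,\mathcal N_a)\le\big(\sqrt{2a}\,d_{a+1}+\sqrt3\,\delta\big)\|\mathcal N_a\| .$$
Integrating (5) with $k=a+1$ gives $\int_a^{a+\epsilon a}b(t)^2dt\le a\,d_{a+1}^2+2\sqrt3\,\delta$. This proves (9).

By (9) we have $J\le C\epsilon^{-2}$. Part 3 is now the first bound of Lemma 4 with $\epsilon=\delta^{2/3}$, and part 4 is the second bound with $\epsilon=\delta$. $\Box$

## V. First-Order Analysis

For small $\delta$, the factor $\sqrt K$ in Theorem 2 can be replaced by a logarithm.

**Theorem 3.** Let $\mathcal Y$ have tubal rank $r=sK$ and $\kappa(\mathcal Y)\le\kappa$, and let $\delta_{2r}\le\delta\le1/2$. Both versions satisfy
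$$\|\mathcal X_K-\mathcal Y\|\le\big((\lambda_K+5)\delta+C'\delta^2\big)\|\mathcal Y\|,$$
where $C'$ depends only on $r$, $n_3$ and $\kappa$.

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $r,n_3,\kappa$. By enlarging $C'$ we may assume that $\delta$ is small in terms of these parameters. By Lemma 3 and (6), the tensors $\mathcal N_k$, $\mathcal C_k$ and $\mathcal D_k-\mathcal B_k$ are $O(\delta)$. So is $\tilde{\mathcal E}=\mathcal Y-\sum_k\mathcal D_k$.

*Step 1: different batches are nearly orthogonal.* Let $\mathcal G_k=\mathcal E_{k-1}+H\mathcal E_{k-1}$, which is the orthogonal projection of $\mathcal R_k$ onto $\mathbb W$. We work in one Fourier slice and denote slices by plain letters.

By the construction in Lemma 2, $B_k$ has rank $s$, and its nonzero singular values are at least $\sigma_r(Y)\ge1/(\kappa\sqrt r)$. Hence $D_k$ has rank $s$, and the pseudoinverses $D_k^+$ and $Y^+$ are $O(1)$.

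Let $P_k$ and $Q_k$ be the orthogonal projectors onto the ranges of $D_k$ and $D_k^*$. The truncated SVD satisfies $P_k(R_k-D_k)=0$ and $(R_k-D_k)Q_k=0$. Projection onto $\mathbb W$ multiplies each slice on the left by an orthogonal projector whose range contains that of $P_k$. Therefore
$$P_k(G_k-D_k)=0,\qquad(G_k-D_k)Q_k=0. \tag{10}$$

Since $G_k-D_k=T_k+O(\delta)$, we get $T_kQ_k=O(\delta)$. For $j>k$ the matrix $B_j$ is a left projection of $T_k$, so $B_jQ_k$ and $D_jQ_k$ are $O(\delta)$. Also $B_j^*B_k=0$ gives $D_j^*D_k=O(\delta)$. Multiplying by pseudoinverses, we find
$$P_jP_k=O(\delta),\qquad Q_jQ_k=O(\delta)\qquad(j\ne k). \tag{11}$$
Atoms of one batch are orthonormal. By (11), atoms of different batches have inner product $O(\delta^2)$. Thus the coefficients of any combination of atoms are bounded by a constant times its norm.

*Step 2: the tensor $\tilde{\mathcal E}$.* Let $\bar P_k$ be the projector onto the orthogonal complement of the ranges of $P_{k+1},\dots,P_K$, and define $\bar Q_k$ likewise. The slicewise maps $\Pi_kX=\bar P_kX\bar Q_k$ form an increasing chain of orthogonal projectors on tensors, and $\Pi_K$ is the identity. Put $\Delta_k=\Pi_k-\Pi_{k-1}$.

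By (11), $\bar P_k-\bar P_{k-1}=P_k+O(\delta)$ and $\bar Q_k-\bar Q_{k-1}=Q_k+O(\delta)$. Hence
$$\Delta_kX=P_kX\bar Q_k+\bar P_{k-1}XQ_k+O(\delta\|X\|_F). \tag{12}$$
Define $\mathcal Z_k=\mathcal G_k-\sum_{j\ge k}\mathcal D_j=O(\delta)$. Since $\mathcal X_{k-1}=\sum_{j<k}(\mathcal D_j+\mathcal C_j)$,
$$\tilde{\mathcal E}=\mathcal Z_k-H\mathcal E_{k-1}+\sum_{j<k}\mathcal C_j .$$

By (10) and the definition of $\bar P_{k-1}$ and $\bar Q_k$, both $P_kZ_k\bar Q_k$ and $\bar P_{k-1}Z_kQ_k$ vanish. So $\Delta_k\mathcal Z_k=O(\delta^2)$ by (12). For $j<k$, the tensor $\mathcal C_j$ is a combination of atoms from batches before $k$, with coefficients $O(\delta)$. So $\Delta_k\mathcal C_j=O(\delta^2)$ by (11) and (12). Finally,
$$\Pi_0\tilde E=\bar P_0Y\bar Q_0=(\bar P_0\tilde E)Y^+(\tilde E\bar Q_0)=O(\delta^2).$$
Adding the pieces gives
$$\tilde{\mathcal E}=-\sum_k\Delta_kH\mathcal T_{k-1}+O(\delta^2)=-\sum_{j\ge k}\Delta_kH\mathcal B_j+O(\delta^2).$$

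Pair the last sum with a unit tensor $\mathcal V$. The families $(\mathcal B_j)$ and $(\Delta_k\mathcal V)$ are orthogonal, each with total squared norm at most one. Lemma 1, applied to the matrix of $H$ between the normalized families, yields
$$\|\tilde{\mathcal E}\|\le\lambda_K\delta+O(\delta^2). \tag{13}$$
In the standard version $\sum_k\mathcal D_k\in\mathbb L_K$, so $\|\Phi\mathcal E_K\|\le\|\Phi\tilde{\mathcal E}\|$. The theorem follows in this case.

*Step 3: the economic weights.* Here we use $\mathcal E_K=\tilde{\mathcal E}-\sum_k\mathcal C_k$. Write $\mathcal C_k=\gamma_k\mathcal X_{k-1}+\mathcal C_k'$, where $\gamma_1=0$ and $\mathcal C_k'$ lies in the span of batch $k$. By Step 1, both $\gamma_k$ and $\mathcal C_k'$ are $O(\delta)$. The normal equations are
$$\langle\mathcal C_k,\mathcal M\rangle=\langle\mathcal R_k-\mathcal D_k,\mathcal M\rangle-h(\mathcal D_k+\mathcal C_k,\mathcal M)\qquad(\mathcal M\in\mathbb L_k).$$
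For $\mathcal M$ in the span of batch $k$, the first term on the right vanishes. This gives $\|\mathcal C_k'\|\le\delta b_k+O(\delta^2)$, and hence $\|\sum_k\mathcal C_k'\|\le\delta+O(\delta^2)$.

Next let $\mathcal S_k=\sum_{j\le k}\mathcal B_j$, $v_k=\|\mathcal S_k\|^2$ and $\rho_k=h(\mathcal S_k,\mathcal S_k)/v_k$, so that $|\rho_k|\le\delta$. For $k\ge2$ take $\mathcal M=\mathcal X_{k-1}$. We have $\langle\mathcal R_k,\mathcal X_{k-1}\rangle=0$ and $\langle\mathcal D_k,\mathcal X_{k-1}\rangle=O(\delta^2)$. Therefore, up to $O(\delta^2)$,
$$-2\gamma_k=\frac{2h(\mathcal B_k,\mathcal S_{k-1})}{v_{k-1}}=\rho_k-\rho_{k-1}+\frac{\rho_kb_k^2-h(\mathcal B_k,\mathcal B_k)}{v_{k-1}} .$$

By (5), $b_k^2\le d_1^2+O(\delta)=b_1^2+O(\delta)\le2v_{k-1}$. Since $x\le2\ln(1+x)$ on $[0,2]$, we get $b_k^2/v_{k-1}\le2\ln(v_k/v_{k-1})$. Summing and using $v_K=1$,
$$\Big|\sum_{k>i}\gamma_k\Big|\le\delta\big(1+2\ln(1/v_i)\big)+O(\delta^2).$$
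Now $\sum_k\gamma_k\mathcal X_{k-1}=\sum_i\big(\sum_{k>i}\gamma_k\big)\mathcal B_i+O(\delta^2)$, and
$$\sum_ib_i^2\big(1+2\ln(1/v_i)\big)^2\le\int_0^1\big(1+2\ln(1/v)\big)^2dv=13 .$$
So $\|\sum_k\mathcal C_k\|\le(1+\sqrt{13})\delta+O(\delta^2)$. Together with (13), this completes the proof. $\Box$

## VI. Worst-Case Examples

**Theorem 4.** Let $s,n_3\ge1$, $K\ge2$, $L=\sum_{l=1}^{K-1}1/l$ and $0<\eta\le1/(100L^2)$. For either version there are dimensions $n_1,n_2$, a normalized map $\Phi$, and a tensor $\mathcal Y$ of tubal rank $r=sK$ with $\kappa(\mathcal Y)\le2$, such that
$$\delta_{2r}\le\pi\eta+9\eta^2L^2\le4\eta,\qquad\frac{\|\mathcal X_K-\mathcal Y\|}{\|\mathcal Y\|}\ge(1-9\eta)\,\eta\,\Big(\ln K-\frac12\Big).$$

The example combines two perturbations of the identity. A Hilbert matrix, the classical extremal example for triangular truncation [14], tilts each atom by about $\eta\ln K$. For large $K$ these tilts would change the order of selection. A much weaker symmetric perturbation restores the order. Its norm is of order $\eta^2L^2$, the square of the error, and this is why the error can reach $\sqrt\delta$.

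### A. The Trajectory

Let $\epsilon=4\eta^2L$ and $\xi=8\epsilon L^2$. The assumption on $\eta$ gives
$$\epsilon\le\eta,\qquad\eta L\le0.01,\qquad\epsilon L\le0.001,\qquad\xi L\le0.01 .$$
Let $S$ and $T$ be the $K\times K$ matrices with zero diagonal and with $S_{ij}=1/(i-j)$ and $T_{ij}=1/|i-j|$ for $i\ne j$. Hilbert's inequality states that $\|S\|_{\rm op}\le\pi$ [19, Sec. 8.12]. The absolute row sums of both matrices are at most $2L$. Put
$$P=I-\epsilon T,\qquad A=\begin{pmatrix}P&\eta S^T\\ \eta S&I\end{pmatrix},\qquad\rho=\pi\eta+8\eta^2L^2 .$$
Then $P\succeq I/2$ and $\|A-I\|_{\rm op}\le\rho\le4\eta$.

We prescribe the iterates first and derive the target from them. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$, and let $\mathbf x_0=0$. Put $V_{k-1}={\rm span}\{\mathbf e_1,\dots,\mathbf e_{k-1}\}$ for the standard version and $V_{k-1}=\mathbb R\mathbf x_{k-1}$ for the economic version. Define
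$$\mathbf x_k=\mathbf x_{k-1}+\mathbf e_k+\mathbf c_k,$$
where $\mathbf c_k\in V_{k-1}$ is determined by $P(\mathbf e_k+\mathbf c_k)\perp V_{k-1}$. The vector $\mathbf x_k$ is supported on $\{1,\dots,k\}$, and its $k$-th entry is $1$.

**Lemma 5.** Each $\mathbf c_k$ is entrywise nonnegative, and the first $k$ entries of $\mathbf x_k$ lie in $[1,1+\xi]$.

*Proof.* In the standard version, $\mathbf c_k$ is the inverse of the leading $(k-1)\times(k-1)$ block of $P$, applied to $(\epsilon T_{ik})_{i<k}$. This inverse is nonnegative by its Neumann series. So $\mathbf c_k\ge0$, and $\mathbf x_k$ increases entrywise with $k$. The orthogonality conditions give $(P\mathbf x_K)_j=(P\mathbf x_j)_j\le1$. Applying this at the largest entry of $\mathbf x_K$ bounds that entry by $(1-2\epsilon L)^{-1}\le1+\xi$.

In the economic version, $\mathbf c_1=0$. For $k\ge2$ we have $\mathbf c_k=\gamma_k\mathbf x_{k-1}$, and by induction
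$$0\le\gamma_k=\frac{\epsilon(T\mathbf x_{k-1})_k}{\mathbf x_{k-1}^TP\mathbf x_{k-1}}\le\frac{4\epsilon L}{k-1}.$$
The first $k$ entries of $\mathbf x_k$ therefore lie between $1$ and $\prod_{2\le j\le k}(1+\gamma_j)\le e^{4\epsilon L^2}\le1+\xi$. $\Box$

Define the target $\mathbf y\in\mathbb R^{2K}$ by
$$A\mathbf y=(\mathbf g,\mathbf w),\qquad g_j=(P\mathbf x_j)_j,\qquad w_j=\eta(S\mathbf x_{j-1})_j .$$
Then $1-2\epsilon L\le g_j\le1$ and $0\le w_j\le2\eta L$. The absolute row sums of $A-I$ are at most $0.04$. Hence
$$\|\mathbf y-(\mathbf 1,0)\|_\infty\le\frac{0.02+0.04}{0.96}<0.07. \tag{14}$$
For $1\le k\le K+1$, write the residual as $A(\mathbf y-(\mathbf x_{k-1},0))=(\mathbf p^k,\mathbf q^k)$. Its entries are
$$p_j^k=\big(P(\mathbf x_j-\mathbf x_{k-1})\big)_j,\qquad q_j^k=\eta\big(S(\mathbf x_{j-1}-\mathbf x_{k-1})\big)_j .$$

**Lemma 6.** The following statements hold for $1\le k\le K$.

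1. $q_k^k=0$ and $p_k^k\ge1-4\epsilon^2$, while $(p_j^k)^2+(q_j^k)^2\le1-\epsilon$ for $j\ne k$.
2. $\mathbf p^{k+1}$ is orthogonal to $V_{k-1}+\mathbb R\mathbf e_k$.
3. $\|\mathbf y-(\mathbf x_K,0)\|\ge(1-9\eta)\,\eta\,(\ln K-\frac12)\,\|\mathbf y\|$.

*Proof.* 1) Clearly $q_k^k=0$. Let $z=\mathbf c_k^TP\mathbf c_k$. The condition defining $\mathbf c_k$ gives $p_k^k=1-z$ and $z=\epsilon(T\mathbf c_k)_k$. Since $\sum_{l\ge1}l^{-2}<2$, we get $z\le\sqrt2\,\epsilon\|\mathbf c_k\|\le2\epsilon\sqrt z$. Thus $z\le4\epsilon^2$.

Let $j>k$. The vector $\mathbf x_{j-1}-\mathbf x_{k-1}$ is nonnegative and supported below $j$. Its entries are at most $2$, and its entry at $j-1$ is $1$. Hence
$$\nu:=\sum_{i<j}\frac{(\mathbf x_{j-1}-\mathbf x_{k-1})_i}{j-i}\in[1,2L].$$
We have $q_j^k=\eta\nu$, and Lemma 5 gives $0\le p_j^k\le1-\epsilon\nu$. Therefore
$$(p_j^k)^2+(q_j^k)^2\le1-2\epsilon\nu+2\eta^2\nu^2\le1-2\epsilon\nu+4\eta^2L\nu=1-\epsilon\nu\le1-\epsilon .$$
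For $j<k$, Lemma 5 gives $|p_j^k|\le\xi+4\epsilon L$ and $|q_j^k|\le4\eta L$. Both are at most $0.04$.

2) The vector $\mathbf p^{k+1}=\mathbf g-P\mathbf x_k$ is orthogonal to $\mathbf e_k$ by the definition of $g_k$. It also equals $\mathbf p^k-P(\mathbf e_k+\mathbf c_k)$. The second term is orthogonal to $V_{k-1}$ by construction. So is the first, by induction, because $V_0=\{0\}$ and $V_{k-1}\subset V_{k-2}+\mathbb R\mathbf e_{k-1}$ for $k\ge2$.

3) By Lemma 5, $q_j^{K+1}\ge\eta\big(\sum_{l=1}^{K-j}1/l-\xi L\big)$. The mean of the right side over $j$ is
$$\eta\Big(\sum_{l=2}^K\frac1l-\xi L\Big)\ge\eta\Big(\ln K-\frac12\Big).$$
Hence
$$\|\mathbf y-(\mathbf x_K,0)\|\ge\frac{\|\mathbf q^{K+1}\|}{1+4\eta}\ge\frac{\eta\sqrt K(\ln K-\frac12)}{1+4\eta},\qquad\|\mathbf y\|\le\frac{\|(\mathbf g,\mathbf w)\|}{1-4\eta}\le\frac{(1+\eta)\sqrt K}{1-4\eta}.$$
Dividing gives the claim. $\Box$

### B. The Measurement Map

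*Proof of Theorem 4.* Identify $(\mathbf p,\mathbf q)\in\mathbb R^{2K}$ with the $2K\times K$ matrix that has ${\rm diag}(\mathbf p)$ stacked on ${\rm diag}(\mathbf q)$. Its columns are orthogonal. Its singular values are therefore $(p_j^2+q_j^2)^{1/2}$, and the individual columns form the terms of an SVD.

We define two isometries from $\mathbb R^{2r}=(\mathbb R^{2K})^s$ to tensors supported on the first frontal slice.

- The map $\iota_1$ places $s$ such matrices along a block diagonal.
- The map $\iota_2$ places $n^{-1/2}{\rm diag}(\mathbf z)\otimes I_n$ in a further diagonal block, where $n$ will be large.

Their ranges are orthogonal. Every Fourier slice of such a tensor equals its first frontal slice.

Let $A_s$ be the direct sum of $s$ copies of $A$, and let $\tilde A=A_s/(1+\rho)\preceq I$. Then
$$\Psi=\iota_1(I-\tilde A)^{1/2}+\iota_2\tilde A^{1/2}$$
is an isometry. Let $\Phi$ be $\sqrt{1+\rho}$ times the coordinate map of an orthonormal basis of $({\rm range}\,\Psi)^\perp$. This map is normalized, and $\Phi^*\Phi=(1+\rho)(I-\Psi\Psi^*)$. Consequently
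$$\Phi^*\Phi\,\iota_1\mathbf z=\iota_1A_s\mathbf z+\iota_2\mathbf z'\qquad\text{with }\|\mathbf z'\|\le\|\mathbf z\|. \tag{15}$$

The singular values of $\iota_2\mathbf z$ are at most $\|\mathbf z\|/\sqrt n$. If ${\rm rank}_t(\mathcal X)\le2r$, then (1) gives $\|\iota_2^*\mathcal X\|\le\sqrt{2r/n}\,\|\mathcal X\|$, and so
$$\|\Psi^*\mathcal X\|\le\Big(\sqrt{\tfrac{2\rho}{1+\rho}}+\sqrt{\tfrac{2r}{n}}\Big)\|\mathcal X\| .$$
Thus $\delta_{2r}\le\rho+o(1)$ as $n\to\infty$. For large $n$ this is at most $\pi\eta+9\eta^2L^2$.

Choose $1=\theta_1>\dots>\theta_s>0$ with $\theta_s^2(1-4\epsilon^2)^2>1-\epsilon$, and put
$$\mathcal Y=\iota_1(\theta_1\mathbf y,\dots,\theta_s\mathbf y).$$
By (14), $\mathcal Y$ has tubal rank $r$ and $\kappa(\mathcal Y)\le2$. We claim that Algorithm 1 produces
$$\mathcal X_k=\iota_1\big(\theta_1(\mathbf x_k,0),\dots,\theta_s(\mathbf x_k,0)\big).$$

Assume this for $k-1$. For large $n$, the $\iota_2$ part of $\mathcal R_k$ in (15) has singular values below $1/2$. By part 1 of Lemma 6, the $s$ leading singular values of each Fourier slice of $\mathcal R_k$ are the simple values $\theta_ip_k^k$. The new atoms are therefore the $s$ copies of $(\mathbf e_k,0)$.

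The claimed tensor $\mathcal X_k$ lies in $\mathbb L_k$. By (15) and part 2 of Lemma 6, it satisfies the normal equations. The minimizer is unique because $A_s$ is positive definite. This proves the claim, and part 3 of Lemma 6 gives the error bound. $\Box$

### C. Proof of Theorem 1

The upper bound in (a) is part 2 of Theorem 2 with $\chi\le\kappa^2$. For the lower bound, take $K=\lceil e^{1/\sqrt\delta}\rceil$ and $\eta=\delta/400$. Then $L\le1+\delta^{-1/2}\le2\delta^{-1/2}$, so Theorem 4 applies. It gives $\delta_{2r}\le\delta$ and a relative error of at least
$$0.98\cdot\frac{\delta}{400}\cdot\frac1{2\sqrt\delta}\ge10^{-3}\sqrt\delta .$$

The upper bound in (b) follows from Theorem 3 and Lemma 1. The lower bound is trivial for $K=1$. For $K\ge2$ and small $\delta$, apply Theorem 4 with the positive $\eta$ that solves $\pi\eta+9\eta^2L^2=\delta$, and note that $\eta/\delta\to1/\pi$. $\Box$

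## VII. Conclusion

The pursuit of [1] is accurate at its prescribed stopping point whenever the TRIP constant is small, whatever the rank and the spectrum. The batch size controls its worst-case error. On well-conditioned targets, splitting the $r$ atoms into $K$ batches costs a factor $\pi^{-1}\ln K+O(1)$ to first order, and over all $K$ the error saturates at order $\sqrt\delta$. On the example used for Theorem 1(a), one iteration with $s=r$ has error at most $26\delta$. Small batches can thus be worse by a factor of order $\delta^{-1/2}$ on the same data.

These are worst-case statements and make no claim about typical random maps. The examples with error of order $\sqrt\delta$ have rank exponential in $\delta^{-1/2}$.

Two points remain open. For general pairs $(\delta,K)$ with $2\le K\le e^{1/\sqrt\delta}$, we have a lower bound of order $\delta\ln K$, but the matching upper bound is proved only for $\delta$ small in terms of $r$, $n_3$ and $\kappa$. Without a bound on the condition number, our upper bounds exceed the lower bound $\sqrt\delta$ by a factor $\sqrt{\ln(1/\delta)}$ for the standard version and $\delta^{-1/6}$ for the economic version.
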